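\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\spn}{\operatorname{span}}
\begin{document}

\begin{frontmatter}
\title{Worst-Case Rates of a Locally Optimal Ramshaw-Mesina Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ramshaw-Mesina iteration for the Stokes problem corrects the pressure by a combination of the last two velocity divergences. We let each step choose the combination that minimizes the energy error. If the Schur complement has condition number $\kappa\geq2$, the worst rate over all problems and starting values is exactly
\[
\frac{\kappa-1}{\kappa+2}.
\]
With $k$ divergences it is $(\kappa-1)/(\kappa+k)$, provided $\kappa\geq k(k-1)(k+4)/6$. The gain then saturates: as $k\to\infty$ the worst rate tends to $\cos\varphi$, where $\tan\varphi-\varphi=\pi/(\kappa-1)$. For all $k$ and $\kappa$, its distance from $1$ is of order $\min\{k/\kappa,\kappa^{-2/3}\}$. The linear worst cases start with a nonzero memory. For smooth, strongly convex problems the same order is sharp from an empty memory, and the limiting rate is also found exactly.
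\end{abstract}
\end{frontmatter}

\section{Introduction}

\c{C}{\i}b{\i}k and Layton \cite{CL24} turned the hybrid penalty and artificial compression method of Ramshaw and Mesina \cite{RM91} into the Stokes solver
\begin{equation}\label{eq:RM}
\left\{
\begin{array}{cl}
Step\ 1: & -\triangle u^{n+1}+\nabla p^{n}=f\text{ in }\Omega,\quad u^{n+1}|_{\partial\Omega}=0,\\[2pt]
Step\ 2: & p^{n+1}=p^{n}+(\alpha^{2}+\beta)r^{n}-\beta r^{n-1},
\end{array}
\right.
\end{equation}
where $r^{n}=-\nabla\cdot u^{n+1}$ and $u^0,p^0$ are given. They proved convergence for small constant parameters with $\beta\ge0$. Their tests showed no gain over the Uzawa iteration, $\beta=0$.

What happens if the iteration chooses its own parameters? For Uzawa this gives steepest descent, with the Kantorovich rate $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Schur complement $\cA$. For a method that remembers the last pressure increment it gives conjugate gradients. Step 2 remembers the last \emph{divergence} instead, and leads to neither method. It leads to the case $k=2$ of
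\begin{equation}\label{eq:LO}
p^{n+1}\text{ minimizes }|p-q|_{\cA}\text{ over }q\in p^{n}+\spn\{r^{n},\dots,r^{n-k+1}\}.
\end{equation}
Here $p$ is the true pressure and $|\cdot|_{\cA}$ is the energy norm. The coefficients may have either sign. The \emph{starting values} are $p^0$ and the memory $r^{-1},\dots,r^{1-k}$; in (\ref{eq:RM}) the memory is $-\nabla\cdot u^0$. A start is \emph{cold} if the memory is zero.

Let $\rho_k(\kappa)$ be the supremum of the rate $\limsup_n|p-p^n|^{1/n}$ over all linear saddle point problems with condition number at most $\kappa$ and all starting values. Sections 2 and 3 prove
\begin{equation}\label{eq:main1}
\rho_k(\kappa)=\frac{\kappa-1}{\kappa+k}\qquad\text{if }\ \kappa\geq\frac{k(k-1)(k+4)}{6},
\end{equation}
and, for all $k\geq1$ and $\kappa>1$,
\begin{equation}\label{eq:main2}
\cos\varphi\leq\rho_k(\kappa)\leq\frac{\cos\varphi}{\cos\frac{\pi}{k+2}},
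\qquad\tan\varphi-\varphi=\frac{\pi}{\kappa-1},\quad 0<\varphi<\frac\pi2 .
\end{equation}
For $k=2$ the condition in (\ref{eq:main1}) is $\kappa\geq2$. The Stokes problem satisfies it on every bounded smooth domain and every polygon. Since $1-\cos\varphi\sim\frac12(3\pi/\kappa)^{2/3}$, a memory of length about $\kappa^{1/3}$ lowers the worst-case number of steps per digit from order $\kappa$ to order $\kappa^{2/3}$. No longer memory improves this order. Section 4 treats nonlinear problems, where the same barrier holds for cold starts. Section 5 gives a test in exact arithmetic.

\textbf{Some related work}. For $k=1$, (\ref{eq:main1}) is the classical result of Kantorovich \cite{K48}. De Klerk, Glineur and Taylor \cite{KGT17} extended it to smooth, strongly convex functions. Forsythe \cite{F68} studied restarted, rather than sliding, windows. Truncated methods are commonly estimated by comparing each step with a one-dimensional search, e.g.\ \cite{EES83}, which gives bounds independent of $k$. With variable preconditioning such bounds cannot be improved \cite{KL07}. Closest to Section 4, Kuruzov, Dorofeev and Gasnikov \cite[Section 5.1]{KDG26} obtain acceleration from windows of length of order $\sqrt\kappa$ that hold both gradients and steps. Theorem \ref{thm:nllower} shows that gradients alone do not suffice, whatever the fixed length. We know of no earlier sharp rate for (\ref{eq:LO}) with $k\geq2$.

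Trigonometric majorants and localization by a sliding cutoff are classical tools. Section 4 uses the interpolation inequality of \cite{THG17} and exponentially weighted sums as in \cite{LRP16}. Our examples are relatives of the cycles \cite{GTD23} and decaying spirals \cite{H26} constructed for the heavy-ball method.

\section{Proof of convergence}

The setting is that of \cite{B06,CL24}. Let $\mathbf V,P$ be real Hilbert spaces, $A:\mathbf V\to\mathbf V^*$ and $B:\mathbf V\to P$. Step 1 is $Au^{n+1}+B^*p^n=f$, and $r^n=Bu^{n+1}$. We assume that $\cA=BA^{-1}B^*$ is self-adjoint and
\[
m|q|^2\leq(\cA q,q)=:|q|_{\cA}^2\leq M|q|^2,\qquad 0<m<M,\quad\kappa=M/m .
\]
The error $e^n=p-p^n$ satisfies $\cA e^n=r^n$. Thus (\ref{eq:LO}) is $p^{n+1}=p^n+\sum_{j=0}^{k-1}\gamma_jr^{n-j}$, where
\[
\sum_{j=0}^{k-1}(\cA r^{n-j},r^{n-i})\gamma_j=(r^n,r^{n-i}),\qquad0\leq i<k .
\]
If the vectors $A^{-1}B^*r^{n-j}$ are stored, a step costs one velocity solve, as for Uzawa. Neither $m$ nor $M$ is used. Scaling $\cA$ does not change the iterates, so in all proofs we put
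\[
M=1,\qquad D=\kappa-1,\qquad N=k+1 .
\]

\begin{theorem}\label{thm:upper}
For all starting values, the iteration (\ref{eq:LO}) satisfies
\[
|e^n|_{\cA}\leq2\rho^n|e^0|_{\cA},\qquad n\geq0,
\]
in each of the following cases:

(a) $\rho=(\kappa-1)/(\kappa+k)$ and $\kappa\geq k(k-1)(k+4)/6$;

(b) $\rho=\cos\varphi/\cos\frac{\pi}{k+2}$, with $\varphi$ as in (\ref{eq:main2}).
\end{theorem}

\begin{proof}
Fix $n\geq1$. We may assume that $e^0,\dots,e^n$ are nonzero. Optimality in (\ref{eq:LO}) gives, for $i,j\geq0$,
\begin{equation}\label{eq:orth}
(r^i,r^j)=0\ \text{ if }0<|i-j|\leq k,\qquad(e^j,r^{j+1})=|e^{j+1}|_{\cA}^2 .
\end{equation}
Let $c_j=|e^{j+1}|_{\cA}/|e^j|_{\cA}$. Instead of bounding each $c_j$, we prove
\begin{equation}\label{eq:jacobi}
\sum_{j=0}^{n-1}c_jt_jt_{j+1}\leq\rho\sum_{j=0}^nt_j^2\qquad\text{for all }t\in\mathbb R^{n+1}.
\end{equation}

This is enough. Let $S$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $c_j/2$. Its spectrum is symmetric about $0$, so (\ref{eq:jacobi}) gives $\|S\|\leq\rho$. Hence $\|T_n(S/\rho)\|\leq1$, where $T_n$ is the Chebyshev polynomial. Only the leading term of $T_n$ contributes to the $(0,n)$ entry of $T_n(S/\rho)$. Therefore
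\[
1\geq2^{n-1}\prod_{j=0}^{n-1}\frac{c_j}{2\rho}=\frac{|e^n|_{\cA}}{2\rho^n|e^0|_{\cA}} .
\]

To prove (\ref{eq:jacobi}), write $\cA^{-1}=I+DQ$ with $0\leq Q\leq I$. Set
\[
y_j=t_jr^j/|e^j|_{\cA},\qquad Y(\theta)=\sum_{j=0}^ny_j\mathrm e^{\mathrm ij\theta},
\]
and let $\langle\cdot\rangle$ denote the mean over $\theta\in[-\pi,\pi]$. By (\ref{eq:orth}),
\begin{equation}\label{eq:mean}
\langle W|Y|^2\rangle=\langle W\rangle\sum_j|y_j|^2
\end{equation}
for every trigonometric polynomial $W$ of degree at most $k$. Also $(\cA^{-1}y_j,y_j)=t_j^2$, $(\cA^{-1}y_j,y_{j+1})=c_jt_jt_{j+1}$ and $(y_j,y_{j+1})=0$. For any real $\lambda$, Parseval's identity now gives
\begin{align}
\sum c_jt_jt_{j+1}-\lambda\sum t_j^2
&=D\langle(\cos\theta-\lambda)(QY,Y)\rangle-\lambda\sum|y_j|^2\nonumber\\
&\leq D\langle(\cos\theta-\lambda)_+|Y|^2\rangle-\lambda\sum|y_j|^2 .\label{eq:key}
\end{align}

\emph{Case (a).} Consider the Fej\'er kernel
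\[
K(\theta)=\Big|\frac1N\sum_{j=0}^k\mathrm e^{\mathrm ij\theta}\Big|^2=\sum_{|j|\leq k}\frac{N-|j|}{N^2}\cos j\theta,\qquad\langle K\rangle=\frac1N .
\]
From $1-\cos j\theta\leq j^2(1-\cos\theta)$ we get $1-K\leq\frac16(N^2-1)(1-\cos\theta)$. Since $1-\rho=N/(\kappa+k)$, the condition on $\kappa$ says that $(1-\rho)(N^2-1)\leq6$. Thus $(1-\rho)(1-K)\leq1-\cos\theta$. As $K\geq0$, it follows that
\[
(\cos\theta-\rho)_+\leq(1-\rho)K(\theta).
\]
Take $\lambda=\rho$. By (\ref{eq:mean}) and $D(1-\rho)/N=\rho$, the right side of (\ref{eq:key}) is at most $0$.

\emph{Case (b).} Suppose first that $t$ is supported on at most $N$ consecutive indices. Then the $y_j$ are mutually orthogonal and $|Y|^2$ is constant. Moreover
\[
D\langle(\cos\theta-\cos\varphi)_+\rangle=\frac D\pi(\sin\varphi-\varphi\cos\varphi)=\cos\varphi .
\]
So (\ref{eq:key}) gives $\sum c_jt_jt_{j+1}\leq\cos\varphi\sum t_j^2$ for such $t$. Let $\omega_j=\sin\frac{j\pi}{N+1}$ for $1\leq j\leq N$, and $\omega_j=0$ otherwise. For general $t$, apply the last inequality to $(t_j\omega_{j-s})_j$ and sum over $s\in\mathbb Z$. Since $\sum\omega_j\omega_{j+1}=\cos\frac{\pi}{N+1}\sum\omega_j^2$, this yields (\ref{eq:jacobi}).
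\end{proof}

One may prefer to minimize the next divergence $|r^{n+1}|$. This amounts to replacing the inner product of $P$ by $(\cA\,\cdot,\cdot)$. Theorem \ref{thm:upper} then gives $|r^n|\leq2\rho^n|r^0|$.

\section{Proof of sharpness}

In dimension $k+1$, a residual orthogonal to $k$ independent predecessors has only one direction available. This makes the iteration explicitly solvable. Put $h=\pi/(k+1)$ and
\[
\rho_{k,\ell}=\frac{h}{\sin h}\cdot\frac{\sin\ell h}{\ell h+\pi/(\kappa-1)},\qquad\text{so that}\quad\rho_{k,1}=\frac{\kappa-1}{\kappa+k}.
\]

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $1\leq\ell\leq k$. There are a problem with $P=\mathbb R^{k+1}$ and starting values for which $|e^{n+1}|_{\cA}=\rho_{k,\ell}|e^n|_{\cA}>0$ for all $n\geq0$. Moreover $\max_\ell\rho_{k,\ell}\geq\cos\varphi$. Consequently (\ref{eq:main1}) and (\ref{eq:main2}) hold.
\end{theorem}

\begin{proof}
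Extend the standard basis $\delta_0,\dots,\delta_k$ to all integer indices by $\delta_{n+N}=(-1)^{\ell+1}\delta_n$. Let $\theta_j=(2j-\ell-1)h$ for $1\leq j\leq\ell$. The vectors $N^{-1/2}(\mathrm e^{\mathrm in\theta_j})_{n=0}^k$ form an orthonormal set that is closed under conjugation. The orthogonal projection $Q$ onto their span is therefore real. Since $\mathrm e^{\mathrm iN\theta_j}=(-1)^{\ell+1}$, for every $n\in\mathbb Z$ we have
\[
(Q\delta_n,\delta_n)=\frac\ell N,\qquad(Q\delta_n,\delta_{n+1})=\frac1N\sum_j\cos\theta_j=\frac{\sin\ell h}{N\sin h}.
\]
Take $\mathbf V=P$, $B=I$ and $A=I+DQ$. Then $\cA=A^{-1}$ has eigenvalues $1/\kappa$ and $1$, and
\[
\rho:=\rho_{k,\ell}=\frac{(A\delta_n,\delta_{n+1})}{(A\delta_{n+1},\delta_{n+1})}.
\]
Set $r^n=\rho^n\delta_n$ and $e^n=Ar^n$. Then $e^n-e^{n+1}$ lies in $\delta_{n+1}^\perp=\spn\{r^n,\dots,r^{n-k+1}\}$, and $r^{n+1}$ is orthogonal to this space. Hence $p^n=p-e^n$ solves (\ref{eq:LO}), and $|e^n|_{\cA}=\rho^n|e^0|_{\cA}$.

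For the second claim, write $\varphi=(\ell+t)h$ with an integer $0\le\ell\le k$ and $0\leq t<1$. Note that $\rho_{k,0}=\rho_{k,N}=0$. We have
\begin{align*}
\sin\varphi&=\frac{\sin((1-t)h)\sin\ell h+\sin(th)\sin((\ell+1)h)}{\sin h}\\
&\leq(1-t)\rho_{k,\ell}\Big(\ell h+\frac\pi D\Big)+t\rho_{k,\ell+1}\Big((\ell+1)h+\frac\pi D\Big)
\leq\Big(\varphi+\frac\pi D\Big)\max_{j}\rho_{k,j}.
\end{align*}
Divide by $\varphi+\pi/D=\tan\varphi$.
\end{proof}

The example with $\ell=1$ occurs in the Stokes problem itself. There $\cA\leq I$, and we take $M=1$ and $m$ equal to the bottom of the spectrum, the square of the inf-sup constant.

\begin{corollary}\label{cor:stokes}
Consider the Stokes problem on a bounded smooth domain or a plane polygon, and let $k=2$. For every $n$,
\[
\Big(\frac{1-m}{1+2m}\Big)^n\leq\sup_{u^0,\;p^0\neq p}\frac{|e^n|_{\cA}}{|e^0|_{\cA}}\leq2\Big(\frac{1-m}{1+2m}\Big)^n .
\]
\end{corollary}

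\begin{proof}
On these domains $1/2$ belongs to the spectrum of $\cA$; see \cite[Section 1 and Theorem 3.3]{CCDL}. So $\kappa\geq2$, and Theorem \ref{thm:upper}(a) gives the upper bound.

For $\psi\in C_c^\infty(\Omega)$ we have $\cA\triangle\psi=\triangle\psi$, so the eigenvalue $1$ has infinite multiplicity. For small $\varepsilon>0$, define $\cA_\varepsilon$ by moving the part of the spectrum in $[m,m+\varepsilon]$ to $m$. One eigenvector of $\cA_\varepsilon$ for $m$ and two for $1$ span a copy of the example with $k=2$, $\ell=1$. Run (\ref{eq:LO}) for $\cA$ with the $e^0$ and $r^{-1}$ of that example. This is possible because $B$ is onto. We have $\|\cA-\cA_\varepsilon\|\leq\varepsilon$, and the $2\times2$ systems solved in the example are invertible and independent of $\varepsilon$. Thus the first $n$ errors differ from those of the example by $O(\varepsilon)$. Let $\varepsilon\to0$.
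\end{proof}

These examples use a nonzero memory. For cold starts we have the following weaker bound. The first $k$ steps are then conjugate gradient steps. In $\mathbb R^{k+1}$ they can attain $|e^k|_{\cA}/|e^0|_{\cA}=1/T_k(\frac{\kappa+1}{\kappa-1})=:c$, see \cite{G79}. The next error is the $\cA$-orthogonal projection of $e^k$ onto the line through $e^0$, namely $c^2e^0$, and the cycle repeats. The rate is
\[
c^{2/(k+1)}=1-\frac{4k^2}{(k+1)\kappa}+O(\kappa^{-2})\qquad(k\text{ fixed},\ \kappa\to\infty).
\]
In this regime a cold start improves the worst-case number of steps per digit by less than a factor $4$.

\section{Nonlinear problems}

Replace Step 1 by $J'(u^{n+1})+B^*p^n=f$, where $J$ is a strongly convex energy with Lipschitz derivative, as for many generalized Newtonian fluids. Then $r^n=-\nabla F(p^n)$, where $F(q)=J^*(f-B^*q)$ and $J^*$ is the convex conjugate. In (\ref{eq:LO}) we now minimize $F$. We assume only that $F$ is \emph{admissible}: it is $m$-strongly convex and $\nabla F$ is $M$-Lipschitz. Its minimizer is $p$.

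Define $\sigma_k=2\xi/(1+\xi^2)$, where $\xi\in(0,1)$ solves
\begin{equation}\label{eq:xi}
(\kappa-1)(1-\xi)^3(1+\xi^k)=4\xi(1-\xi^{k+1}).
\end{equation}
Define $\sigma_\infty$ in the same way from $(\kappa-1)(1-\xi)^3=4\xi$. With $\sigma=2\xi/(1+\xi^2)$ and $s=(1-\xi^2)/(1+\xi^2)$, the expansion $s/(1-\sigma\cos\theta)=\sum_{j\in\mathbb Z}\xi^{|j|}\mathrm e^{\mathrm ij\theta}$ shows that (\ref{eq:xi}) is equivalent to
\begin{equation}\label{eq:sigma}
\frac{D(1-\sigma)^2}{2\sigma N}\sum_{j=0}^kG\Big(\frac{2\pi j}N\Big)=1,\qquad G(\theta)=\frac{1+\cos\theta}{1-\sigma\cos\theta}.
\end{equation}
The left side decreases strictly from $\infty$ to $0$ on $0<\sigma<1$, and so does its pointwise limit $D(1-\xi)^3/(4\xi)$ as $k\to\infty$. Thus the roots are unique and $\sigma_k\to\sigma_\infty$. In particular,
\[
\sigma_1=\frac{\kappa-1}{\kappa+1},\qquad\sigma_2=\frac{\kappa-1}{\kappa+1+\sigma_2},\qquad1-\sigma_\infty\sim2^{1/3}\kappa^{-2/3}\quad(\kappa\to\infty).
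\]

\begin{theorem}\label{thm:nlupper}
For every admissible $F$, every $k\geq1$ and all starting values,
\[
F(p^n)-F(p)\leq4\sigma_k^{2n-4}\big(F(p^0)-F(p)\big),\qquad n\geq1 .
\]
\end{theorem}

\begin{proof}
Normalize $p=0$ and $F(p)=0$, and write $\sigma=\sigma_k$. Put
\[
x_n=p^n,\quad g_n=\nabla F(x_n),\quad w_n=x_n-g_n,\quad E_n=F(x_n)-\tfrac12|g_n|^2 .
\]
In these variables the standard two-point inequality for admissible functions \cite{THG17} reads
\begin{equation}\label{eq:interp}
E_j\geq E_i+(g_i,w_j-w_i)+\frac{|w_j-w_i|^2}{2D}.
\end{equation}
Either point may also be the minimizer, where all variables vanish. This gives
\begin{equation}\label{eq:star}
\frac{|w_n|^2}{2D}\leq E_n\leq(g_n,w_n)-\frac{|w_n|^2}{2D}.
\end{equation}
For $n\geq1$, $g_n$ is orthogonal to $g_{n-1}$ and to $x_n-x_{n-1}$. Hence
\begin{equation}\label{eq:desc}
(g_n,w_{n-1}-w_n)=|g_n|^2,\qquad E_n-E_{n-1}\leq-|g_n|^2-\frac{|w_n-w_{n-1}|^2}{2D}.
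\end{equation}

Fix $L\geq1$. Let $y_n=\sigma^{-n}g_n$ for $1\leq n\leq L$, and $y_n=0$ otherwise. Let $z_n=\sigma^{-n}w_n$ for $0\leq n\leq L$, extended by $z_{-j}=\xi^jz_0$ and $z_{L+j}=\xi^jz_L$ for $j\geq1$. For $n\in\mathbb Z$ define
\[
R_n=(1-\sigma)(y_n,z_n+z_{n-1})-\sigma|y_n|^2-\frac{|z_n|^2+|z_{n-1}|^2-2\sigma(z_n,z_{n-1})}{2D}.
\]
Add $1-\sigma^2$ times the upper bound in (\ref{eq:star}) to $\sigma^2$ times the inequality in (\ref{eq:desc}). Using the identity in (\ref{eq:desc}), we obtain
\[
\sigma^{-2n}E_n-\sigma^{-2n+2}E_{n-1}\leq R_n,\qquad1\leq n\leq L .
\]
The remaining $R_n$ sum to $-s(|z_0|^2+|z_L|^2)/(2D)$. By the lower bound in (\ref{eq:star}),
\begin{equation}\label{eq:sum}
(1-s)\sigma^{-2L}E_L-(1+s)E_0\leq\sum_{n\in\mathbb Z}R_n .
\end{equation}
Let $Y,Z$ be the Fourier series with coefficients $y_n,z_n$. By Parseval's identity and maximization over $|Z|$,
\begin{align*}
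\sum R_n&\leq\Big\langle(1-\sigma)|1+\mathrm e^{\mathrm i\theta}||Y||Z|-\sigma|Y|^2-\frac{1-\sigma\cos\theta}D|Z|^2\Big\rangle\\
&\leq\Big\langle\Big(\frac{D(1-\sigma)^2}2G-\sigma\Big)|Y|^2\Big\rangle .
\end{align*}
We majorize $G$ by
\[
W(\theta)=\frac{1+\cos\theta+b(1-\cos N\theta)}{1-\sigma\cos\theta},\qquad b=\frac{1+1/\sigma}{T_N(1/\sigma)-1}>0 .
\]
The numerator is a polynomial of degree $N$ in $\cos\theta$ that vanishes at $1/\sigma$. So $W$ is a trigonometric polynomial of degree $k$. Its mean equals its average over the points $2\pi j/N$, where $W=G$. The $y_n$ satisfy the orthogonality relations in (\ref{eq:orth}), so (\ref{eq:mean}) and (\ref{eq:sigma}) give $\sum R_n\leq0$.

Now (\ref{eq:sum}) yields $E_L\leq\xi^{-2}\sigma^{2L}E_0\leq4\sigma^{2L-2}F(x_0)$, which also holds for $L=0$. Finally, $F(x_{L+1})\leq F(x_L-g_L)\leq E_L$.
\end{proof}

For lower bounds, the nonlinearity can be used to fill the memory. Below, $\delta_n$ is the standard basis of $\mathbb R^N$, indexed modulo $N$.

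\begin{lemma}\label{lem:cold}
Let $x_n,g_n\in\mathbb R^N$ and $E_n\in\mathbb R$, $n\geq0$, tend to zero and satisfy (\ref{eq:interp}) for all $i,j$, with $w_n=x_n-g_n$. Suppose that $g_n$ is a nonzero multiple of $\delta_n$ and that $(g_{n+1},x_{n+1}-x_n)=0$. Then there are an admissible $F$ with minimizer $0$ and a cold start such that $p^{n+k-1}=x_n$ for all $n\geq0$.
\end{lemma}

\begin{proof}
For $n=-1,\dots,1-k$ in turn, set
\[
g_n=t\delta_n,\qquad x_n=x_{n+1}+(1+D/2)t\delta_n,\qquad E_n=Dt^2/4,
\]
with $t=t_n$ large. Then $w_n=(D/2)t\delta_n+O(1)$. The data with larger index are bounded. Hence, in both inequalities (\ref{eq:interp}) between $n$ and a larger index, the left side exceeds the right by $Dt^2/8+O(t)$, uniformly in that index. So we can arrange (\ref{eq:interp}) for all $i,j\geq1-k$. Define
\begin{gather*}
\Psi(w)=\sup_i\Big\{E_i+(g_i,w-w_i)+\frac{|w-w_i|^2}{2D}\Big\},\\
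F(x)=\min_w\Big\{\Psi(w)+\frac{|x-w|^2}2\Big\}.
\end{gather*}
The function $\Psi$ is finite and $1/D$-strongly convex, and $g_i\in\partial\Psi(w_i)$ by (\ref{eq:interp}). Since $F^*=\Psi^*+\frac12|\cdot|^2$, the function $F$ is admissible and $\nabla F(x_i)=g_i$. Letting $i\to\infty$ gives $\nabla F(0)=0$.

Start cold from $x_{1-k}$. At each step $g_{n+1}$ is orthogonal to the stored gradients. For $n<0$ the increment $x_{n+1}-x_n$ is parallel to $g_n$. For $n\geq0$ it lies in $\delta_{n+1}^\perp$, which is the span of the stored gradients. Thus the $x_n$ are the iterates.
\end{proof}

Let $\widetilde\rho_k(\kappa)$ be the supremum of the rate over all spaces $P$, admissible $F$ and \emph{cold} starts.

\begin{theorem}\label{thm:nllower}
For all $k\geq1$ and $\kappa>1$,
\[
\max\Big\{\frac{\kappa-1}{\kappa+k},\ \cos\varphi\Big\}\leq\widetilde\rho_k(\kappa)\leq\sigma_k,
\qquad\text{and}\qquad\lim_{k\to\infty}\widetilde\rho_k(\kappa)=\sigma_\infty .
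\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:nlupper}. For the lower bound, apply Lemma \ref{lem:cold} to the examples of Theorem \ref{thm:lower}, with $x_n=-e^n$ and $g_n=-r^n$. It remains to attain any given $\sigma\in(0,\sigma_\infty)$ for all large $k$.

Write $\sigma=2\xi/(1+\xi^2)$ with $0<\xi<1$. Then $D_0:=4\xi/(1-\xi)^3<D$. Put $a=\sigma/(1-\sigma)=D_0(1-\xi)/2$, and $a_{-i}=a_{1+i}=a\xi^i$ for $i\geq0$. We first work in $\ell^2(\mathbb Z)$, with its standard basis $\delta_n$. Define
\begin{gather}
g_n=\sigma^n\delta_n,\qquad w_n=\sigma^n\sum_{i}a_i\delta_{n+i},\qquad x_n=g_n+w_n,\label{eq:spiral}\\
v_n=g_n-w_n/D_0,\qquad E_n=(v_n,w_n)+|w_n|^2/(2D_0).\nonumber
\end{gather}
Since $a_1=\sigma(1+a_0)$, we have $(g_{n+1},x_{n+1}-x_n)=0$.

With $D_0$ in place of $D$, (\ref{eq:interp}) becomes $(v_i,w_j)\leq(v_j,w_j)$. Write $(v_i,w_j)=\sigma^{i+j}C(j-i)$. We must check that $C(d)\leq\sigma^dC(0)$ for $d\in\mathbb Z$, where
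\[
C(d)=a_{-d}-\frac1{D_0}\sum_ia_ia_{i-d},\qquad
\sum_ia_ia_{i-d}=a^2\Big(\frac{2\xi^{|d|}}{1-\xi^2}+|d|\xi^{|d|-1}\Big).
\]
These formulas give $C(0)=a\xi/(1+\xi)$ and, for $d\geq1$,
\begin{align*}
C(d)&=a\xi^{d-1}\Big(\frac{\xi^2}{1+\xi}-\frac{d(1-\xi)}2\Big)\leq\xi^dC(0)\leq\sigma^dC(0),\\
C(-d)&=a\xi^{d-1}\Big(\frac1{1+\xi}-\frac{d(1-\xi)}2\Big)\leq C(-1)=\frac{C(0)}\sigma\leq\sigma^{-d}C(0).
\end{align*}
So (\ref{eq:interp}) holds with $D_0$. For $i\neq j$ we have $|w_j-w_i|\geq(1-\sigma)\sigma^{\min(i,j)}|w_0|$. With $D$, therefore, (\ref{eq:interp}) holds with a margin $\eta\sigma^{2\min(i,j)}$, for some fixed $\eta>0$.

Now pass to $\mathbb R^N$. Restrict the sum in (\ref{eq:spiral}) to $-N/2<i\leq N/2$, read the indices of $\delta$ modulo $N$, and keep the same numbers $E_n$. The relation $(g_{n+1},x_{n+1}-x_n)=0$ is unchanged. After division by $\sigma^{2\min(i,j)}$, both sides of (\ref{eq:interp}) depend only on $d=j-i$ and $N$. They tend to their $\ell^2$ values as $N\to\infty$, uniformly in $d$. Indeed, products of two vectors with the same index converge uniformly. Products of a vector of index $i$ with one of index $j$ converge for each $d$ and are $O(\sigma^{|d|})$ uniformly in $N$. Hence (\ref{eq:interp}) holds for all large $N$. Lemma \ref{lem:cold} then gives a cold start with rate $\sigma$.
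\end{proof}

\begin{corollary}\label{cor:order}
Let $\mu=\min\{(k+1)/\kappa,\ \kappa^{-2/3}\}$. For all $k\geq1$ and $\kappa>1$, both $1-\rho_k(\kappa)$ and $1-\widetilde\rho_k(\kappa)$ lie between $\mu/5$ and $3\mu$.
\end{corollary}

\begin{proof}
Both rates lie between $\max\{\rho_{k,1},\cos\varphi\}$ and $\sigma_k$. Clearly $1-\rho_{k,1}\leq N/\kappa$. From $\tan\varphi-\varphi\geq\varphi^3/3$ we get $1-\cos\varphi\leq\frac12(3\pi/D)^{2/3}\leq3\kappa^{-2/3}$ for $\kappa\geq3$. For $\kappa<3$ we have $3\kappa^{-2/3}>1$. This proves the bound $3\mu$.

Let $\xi$ solve (\ref{eq:xi}) and put $t=1-\xi$. If $\xi\leq1/2$, then $1-\sigma_k\geq1/5\geq\mu/5$. Otherwise (\ref{eq:xi}) gives $2\kappa t^3\geq2(1-\mathrm e^{-Nt})\geq\min\{1,Nt\}$. Then $t^2\geq\mu/2$ and $1-\sigma_k\geq t^2/2\geq\mu/4$.
\end{proof}

\section{An exact test}

Take $k=2$, $B=I$ and
\[
A=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad e^0=(2,1,1),\qquad r^{-1}=(0,0,2).
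\]
Here $M=1$ and $\kappa=4$. At every step (\ref{eq:LO}) selects $\alpha^2=7/4$ and $\beta=-1/4$.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & $e^n$ & $r^n$ & $|e^n|_{\cA}/|e^0|_{\cA}$\\
\hline
0 & $(2,1,1)$ & $(1,0,0)$ & $1$\\
1 & $(1,2,1)/2$ & $(0,1,0)/2$ & $1/2$\\
2 & $(1,1,2)/4$ & $(0,0,1)/4$ & $1/4$\\
3 & $(2,1,1)/8$ & $(1,0,0)/8$ & $1/8$\\
\hline
\end{tabular}
\caption{A worst case for $k=2$ and $\kappa=4$.}
\label{tab:test}
\end{table}

Table \ref{tab:test} shows the rate $1/2$ given by (\ref{eq:main1}), against the Kantorovich rate $3/5$. The selected $\beta$ is negative, so it lies outside the range studied in \cite{CL24}.

If $m$ and $M$ are known, constant parameters do better in the worst case. Let $M=1$, $\rho=(\kappa-1)/(\kappa+3)$, $\alpha^2=(1+\rho)^2$ and $\beta=-\rho^2$. At a spectral value $\lambda$ of $\cA$, the characteristic polynomial of (\ref{eq:RM}) is
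\[
z^2-\big(1-(1+2\rho)\lambda\big)z+\rho^2\lambda .
\]
It equals $(z+\rho)^2$ at $\lambda=1$ and $(z-\rho)(z-\rho m)$ at $\lambda=m$. The real monic quadratics with both roots in $|z|\leq\rho$ form a convex set. So the rate is at most $\rho$, which is $3/7$ in the test. For Uzawa, in contrast, the locally optimal and the best constant parameter have the same worst rate.

\section{Conclusion}

With locally optimal parameters, the Ramshaw-Mesina update improves the worst Uzawa rate from $(\kappa-1)/(\kappa+1)$ to $(\kappa-1)/(\kappa+2)$ for $\kappa\geq2$. It needs no additional velocity solve per step and no spectral information. Further divergences help in proportion to their number until there are about $\kappa^{1/3}$ of them. Beyond that, the worst-case cost stays of order $\kappa^{2/3}$ steps per digit. We have not determined the exact value of $\rho_k$ outside the range in (\ref{eq:main1}), nor whether a linear problem can approach $\rho_k$ from a cold start when $k\geq2$.

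\begin{thebibliography}{99}

\bibitem{B06} C. Bacuta, A unified approach for Uzawa algorithms, SIAM J. Numer. Anal. 44 (2006) 2633--2649.

\bibitem{CL24} A. \c{C}{\i}b{\i}k, W. Layton, Convergence of a Ramshaw-Mesina iteration, arXiv:2403.04702 (2024).

\bibitem{CCDL} M. Costabel, M. Crouzeix, M. Dauge, Y. Lafranche, The inf-sup constant for the divergence on corner domains, arXiv:1402.3659 (2014).

\bibitem{KGT17} E. de Klerk, F. Glineur, A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185--1199.

\bibitem{EES83} S.C. Eisenstat, H.C. Elman, M.H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345--357.

\bibitem{F68} G.E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, Numer. Math. 11 (1968) 57--76.

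\bibitem{GTD23} B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

\bibitem{G79} A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, Numer. Math. 33 (1979) 181--193.

\bibitem{H26} M. Hernanz, The optimal rate constant of heavy-ball momentum on smooth strongly convex functions, arXiv:2611.12310 (2026).

\bibitem{K48} L.V. Kantorovich, Functional analysis and applied mathematics, Uspekhi Mat. Nauk 3(6) (1948) 89--185.

\bibitem{KL07} A.V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267--1280.

\bibitem{KDG26} I. Kuruzov, I. Dorofeev, A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727 (2026).

\bibitem{LRP16} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57--95.

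\bibitem{RM91} J.D. Ramshaw, G.L. Mesina, A hybrid penalty-pseudocompressibility method for transient incompressible fluid flow, Comput. Fluids 20 (1991) 165--175.

\bibitem{THG17} A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307--345.

\end{thebibliography}
\end{document}
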